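# Clusterability without a Noise Model: Minimax Rates under Informative Instance-Dependent Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Consensuses among the noisy labels of nearest neighbors identify the noise transition matrix when the neighbors share both a true class and a transition matrix. We determine what can be learned when they share only the class. We assume exact $k$-NN label clusterability, $N\ge k^3$ instances, and independent noisy labels, each with its own arbitrary distribution in which the true class is a most likely value.

We prove that the minimax error for the noise rate has order $\frac{\ln k}{k}+\frac1{\sqrt{k\ln N}}$. If the true class leads by a margin $\gamma\in(0,\frac12]$, the minimax error for the joint matrix of clean and noisy labels is $\exp(-\Theta(\Lambda))$ up to constant factors, where $\Lambda=\min\{\gamma k/\ln\frac1\gamma,\ \gamma\sqrt{k\ln N},\ \ln N\}$. With enough data, order $\gamma^{-1}\ln\frac1\gamma$ neighbors are therefore necessary and sufficient for a small fixed error, whereas voting needs order $\gamma^{-2}$. Constants depend only on a lower bound $\kappa$ on the probability of a correct label, and $\kappa=1/K$ is always valid for $K$ classes. For two classes and unlimited data, the noise-rate error is asymptotic to $\frac{\beta}{2\pi}\frac{\ln k}{k}$, where $\beta=0.2801\ldots$ is Bernstein's constant.

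## 1. Introduction

Many methods for learning with noisy labels need the noise transition matrix $T$ (Natarajan et al., 2013; Patrini et al., 2017). Zhu, Song & Liu (2021) showed how to obtain it without searching for anchor points. If each instance has the same true class as its two nearest neighbors, consensuses of order at most three determine a nonsingular and informative $T$.

Human errors, however, depend on the instance (Wei et al., 2022). For this case, Zhu et al. add a second condition, *noise clusterability*, which makes the local matrix $T(X)$ constant on large neighborhoods. A good representation does not supply this condition. A sharp photograph and a blurred one may be neighbors because they show the same object, and still be mislabeled at very different rates.

This paper asks how much label clusterability reveals without such a condition. Every instance may have its own noise distribution, provided that the labels are independent and no wrong class is more likely than the true one. For $N\ge k^3$, and with constants depending on a lower bound on the probability of a correct label, our contributions are as follows.

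- We construct *signed labels* from the noisy labels of same-class neighbors. Under a noise margin, their expectations approximate the one-hot clean labels uniformly over all such noise. They give a loss correction that does not use $T(X)$.
- We find the minimax error for the joint matrix of clean and noisy labels under a margin, up to constants in the exponent, and for the noise rate without a margin, up to a constant factor. The gain over voting, measured in neighbors, grows like $\ln N$ until it becomes nearly quadratic.
- For two classes and unlimited data, we find the exact cost of giving up noise clusterability. The optimal noise-rate error is multiplied by $(1+o(1))(\ln k)/\pi$.

### 1.1 Related Works

Identifiability from repeated labels has been studied when the labels are conditionally i.i.d. Three labels suffice under a rank condition (Zhu et al., 2021; Liu et al., 2023), and $2K-1$ suffice for general $K$-component mixtures (Vandermeulen & Scott, 2019; Nguyen et al., 2023). The recent guarantees of de Juan et al. (2026) concern a constant $T$. Estimators of $T(X)$ use additional structure, such as parts (Xia et al., 2020) or confidence scores (Berthon et al., 2021). Neighbor voting (Bahri et al., 2020; Zhu et al., 2022) needs no such structure, and is our baseline.

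The closest statistical results concern populations of coins, each tossed $k$ times with a *fixed* bias. Tian et al. (2017) and Vinayak et al. (2019) obtain the Wasserstein rates $1/k$ and $1/\sqrt{k\ln N}$. The preprint arXiv:2612.48663 treats threshold functionals under binomial sampling. These works use unbiased estimates of the powers of a common bias. Such estimates are unavailable here, because every label has a different distribution.

Our terms involving $\sqrt{k\ln N}$ already arise for fixed coins. We prove their lower bounds by the established moment-matching method (Lepski et al., 1999; Cai & Low, 2011). Negative label weights appear in the unbiased loss of Natarajan et al. (2013), where the noise rates are known. Complex analysis was applied to dual estimation problems in population recovery by Polyanskiy et al. (2017) and De et al. (2017). The estimator for non-identical labels, the logarithmic obstruction and its exact constant are, to our knowledge, new.

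## 2. Preliminaries

### 2.1 Our Setup

**Clean and noisy labels.** The features $x_1,\dots,x_N$, their representations, and the clean labels $y_n\in[K]$, $K\ge2$, are fixed. In particular, the representations do not depend on the noisy labels. The noisy labels $\tilde y_n$ are independent, with
$$q_n(l):=\mathbb P(\tilde y_n=l)=T_{y_nl}(x_n).$$

**The estimation task.** We estimate the joint matrix $Q$ and the noise rate $\eta$:
$$Q_{il}:=\frac1N\sum_{n}\mathbb 1\{y_n=i\}\,q_n(l),\qquad \eta:=1-\operatorname{tr}Q .$$
Row $i$ of $Q$ sums to the clean prior $p_i$. Dividing it by $p_i$ gives row $i$ of the average transition matrix. If $T(X)\equiv T$, then $Q=\operatorname{diag}(p)T$.

### 2.2 Clusterability and Informative Noise

**Definition 1** ($k$-NN label clusterability; Zhu et al., 2021). Every instance has the same clean label as each of its $k$ nearest neighbors in representation space.

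**Assumption 1** (Informative noise). For some $\gamma\in[0,\frac12]$, we have $q_n(y_n)\ge q_n(l)+\gamma$ for all $n$ and all $l\ne y_n$.

**Assumption 2** (Correct-label probability). For some $\kappa\in(0,\frac12]$, we have $q_n(y_n)\ge\kappa$ for all $n$.

For two classes and $\gamma>0$, Assumption 1 is Massart noise. It implies Assumption 2 with $\kappa=1/K$. We state Assumption 2 separately because **all constants $c,C>0$ below depend only on $\kappa$**, and not otherwise on $K$. Their values may change between occurrences.

Define the minimax errors
$$R_Q(k,N,\gamma):=\inf_{\hat Q}\sup\mathbb E\|\hat Q-Q\|_F,\qquad R_\eta(k,N):=\inf_{\hat\eta}\sup\mathbb E|\hat\eta-\eta| .$$
The suprema run over all datasets and noise distributions satisfying Definition 1 and both assumptions, with $\gamma=0$ for $R_\eta$. An estimator sees the representations and the noisy labels, and knows $k,\gamma,\kappa$.

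## 3. The Power of Signed Consensuses

### 3.1 Warm-up: A Binary Example

Consider triples with a common, uniformly random class. The flip probabilities $(0,\frac12,\frac12)$ and $(\frac12,\frac12,\frac12)$ both make all eight label patterns equally likely. Their noise rates are $\frac13$ and $\frac12$. No number of triples can therefore bring the worst-case error below $\frac1{12}$.

This error is attainable. Score a unanimous triple $-\frac1{12}$ and a split triple $\frac7{12}$. If $0,1,2,3$ labels are fair coins and the others are correct, the bias of the score is $-\frac1{12},\frac1{12},\frac1{12},-\frac1{12}$, respectively. The bias is affine in each flip probability, so it never exceeds $\frac1{12}$ in absolute value. Counting disagreements with the majority instead has bias up to $\frac14$.

The optimal score takes a negative value. It is meaningful only after averaging over the dataset, and the same will be true of our labels.

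### 3.2 Signed Labels: The General Form

Let $\mathcal L$ be a shortlist of $L:=\min\{K,\lceil2/\kappa\rceil\}$ classes, and let $Z_1,\dots,Z_m$ be noisy labels. There are $M:=\binom L2$ pairs $\alpha=(l,l')$ in $\mathcal L$ with $l<l'$. Put $d_\alpha(z):=\mathbb 1\{z=l\}-\mathbb 1\{z=l'\}$. Choose a bandwidth $\rho$ with
$$0<\rho\le\frac1{10M^2\ln(m+3)},\tag{1}$$
and set
$$\tau:=10M^2\rho^2,\qquad \varphi(w):=\exp\big\{e^{-\rho/\tau}\,(1-\cos(w/\tau))\big\}.$$
For a polynomial $P$, define
$$I^{\pm}[P]:=\pm\frac1{2\pi\mathrm i}\int_{\pm\tau-\mathrm i\infty}^{\pm\tau+\mathrm i\infty}\varphi(w)P(w)\,\frac{dw}w .$$
The function $\varphi$ decays doubly exponentially in the strip $|\operatorname{Re}w|\le\tau$. Hence the integrals converge, and the residue theorem gives
$$I^+[P]+I^-[P]=P(0).\tag{2}$$
Intuitively, $I^+$ sends $e^{wX}$ to a smoothed indicator of $X>0$.

A sign vector $\sigma\in\{+,-\}^M$ describes a tournament on $\mathcal L$, in which $\sigma_{(l,l')}=+$ means that $l$ beats $l'$. Its *top cycle* is the smallest nonempty set whose members beat all non-members. Let $\operatorname{top}(\sigma)\in\mathbb R^K$ be the uniform distribution on this set. The signed label is
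$$W:=\sum_\sigma\operatorname{top}(\sigma)\,\Big(\bigotimes_\alpha I^{\sigma_\alpha}\Big)\Big[\prod_{j=1}^m\Big(1+\sum_\alpha w_\alpha d_\alpha(Z_j)\Big)\Big],\tag{3}$$
where the factor indexed by $\alpha$ acts on the variable $w_\alpha$. The vector $W$ is real, and its entries sum to one by (2). Expanding the product shows that it combines consensuses of all orders up to $m$.

### 3.3 The Estimator

The constants $C_1$ (large) and $c_1$ (small) are fixed in Appendix A.

**Step 1: Form groups.** Each connected component of the undirected $k$-NN graph has one clean class and at least $k+1$ members. Split the components into disjoint groups with sizes between $k+1$ and $2k+1$. Every instance is used, and different groups have independent labels.

**Step 2: Compute signed labels.** Put
$$\Lambda:=\min\Big\{\frac{\gamma k}{\ln(1/\gamma)},\ \gamma\sqrt{k\ln N},\ \ln N\Big\},\qquad r:=\lfloor c_1\Lambda\rfloor .$$
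Let $\mathbf e_l$ denote the $l$-th unit vector. If $r=0$, set $V_n:=\mathbf e_1$. Otherwise put $m:=\lfloor k/(2r)\rfloor$ and $\rho:=C_1/(\gamma m)$.

For each $n$, take $r$ disjoint blocks of $2m$ *other* members of its group. In block $b$, shortlist the $L$ most frequent classes among the first $m$ labels. Apply (3) to the remaining $m$ labels to obtain $W_b$. Combine the blocks by
$$V_n:=\sum_{l_1,\dots,l_r}\Big(\prod_{b=1}^rW_b[l_b]\Big)\,\mathbf e_{\operatorname{plurality}(l_1,\dots,l_r)}.\tag{4}$$
All ties are broken by a fixed rule.

**Step 3: Average.** Output $\hat Q:=\frac1N\sum_nV_n\mathbf e_{\tilde y_n}^\top$.

**Estimating $\eta$ without a margin.** Split each group into two halves whose sizes differ by at most one. For instance $n$, take the shortlist from the opposite half. Compute $W_n$ by (3) from the other members of its own half, with
$$\rho:=c_1\min\{1/\ln k,\ \sqrt{(\ln N)/k}\}.$$
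Output $\hat\eta:=1-\frac1N\sum_nW_n[\tilde y_n]$.

## 4. Theoretical Guarantees

### 4.1 Minimax Errors

The following lemma drives the upper bounds. It detects a deficit of order $1/\rho$ in the expected vote count. This can be as small as order $\ln m$, although the counts may fluctuate by order $\sqrt m$.

**Lemma 1.** *Under (1), $\|W\|_1\le Ce^{C\rho^2m}$ for all label values. Suppose also that $Z_j\sim q_j$ are independent and that some $y\in\mathcal L$ maximizes every $q_j$. With $\Delta_l:=\sum_j(q_j(y)-q_j(l))$,*
$$|\mathbb EW[l]|\le\frac C{1+\rho\Delta_l}\qquad\text{for all }l\in\mathcal L .$$

**Theorem 1.** *For $k\ge2$, $N\ge k^3$ and $0<\gamma\le\frac12$,*
$$c\,e^{-C\Lambda}\le R_Q(k,N,\gamma)\le C\,e^{-c\Lambda}.$$
*The estimator $\hat Q$ attains the upper bound.*

For fixed $\kappa$ and in this range, uniformly consistent estimation is thus possible if and only if $\Lambda\to\infty$.

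**Theorem 2.** *For $k\ge2$ and $N\ge k^3$,*
$$c\Big(\frac{\ln k}k+\frac1{\sqrt{k\ln N}}\Big)\le R_\eta(k,N)\le C\Big(\frac{\ln k}k+\frac1{\sqrt{k\ln N}}\Big).$$
*The estimator $\hat\eta$ attains the upper bound.*

**Corollary 1** (Loss correction without $T(X)$). *In the setting of Theorem 1, fix a finite set $\mathcal F$ of classifiers and a loss $\ell$ with values in $[0,1]$. Let $\hat f\in\mathcal F$ minimize $\sum_{n,l}V_n[l]\,\ell(f(x_n),l)$. With probability at least $1-\delta$, its clean training risk $\frac1N\sum_n\ell(\hat f(x_n),y_n)$ exceeds the minimum over $\mathcal F$ by at most*
$$Ce^{-c\Lambda}+CN^{-1/4}\sqrt{\ln(2|\mathcal F|/\delta)} .$$

**Remark 1** (Comparison with voting). Suppose all binary labels flip with probability $(1-\gamma)/2$. The label distributions of a group under the two classes are then within total variation $O(\gamma\sqrt k)$. Any rule that turns the group's labels into a *probability* vector gives the wrong class expected weight at least $\frac12-O(\gamma\sqrt k)$ under one of them. Such rules need $k\gtrsim\gamma^{-2}$, whatever $N$ is. By Theorem 1, for a small fixed error and large $N\ge k^3$, the optimal number of neighbors has order
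$$\max\Big\{\frac{\ln(1/\gamma)}\gamma,\ \frac1{\gamma^2\ln N}\Big\}.$$

### 4.2 The Exact Cost of Instance Dependence

For $G(w)=\sum_ia_i(1+w)^i$, write $\|G\|:=\sum_i|a_i|$. Define
$$B_s:=\max\{G'(0):\ G\text{ is a real odd polynomial},\ \deg G\le s,\ \|G\|\le1\}.$$

We use a theorem of Bernstein (1914; 1938). Let $E_s$ be the error of best uniform approximation of $|t|$ on $[-1,1]$ by polynomials of degree at most $s$. Then
$$\lim_{s\to\infty}sE_s=\beta=\inf\Big\{\sup_{t\in\mathbb R}\big||t|-g(t)\big|:\ g\text{ entire of exponential type}\le1\Big\}.\tag{5}$$
Numerically, $\beta=0.2801\ldots$ (Varga & Carpenter, 1985).

**Theorem 3.** *For $K=2$ and $k\ge2$,*
$$\lim_{N\to\infty}R_\eta(k,N)=\frac{B_{k+1}}{2(k+1)}=\Big(\frac\beta{2\pi}+o(1)\Big)\frac{\ln k}k,$$
*where $o(1)$ refers to $k\to\infty$. If every instance is also required to share its noise distribution with its $k$ nearest neighbors, the limit is $E_{k+1}/2=(\beta/2+o(1))/k$.*

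## 5. Conclusions

With informative and independent noise, label clusterability can replace a model of $T(X)$ when estimating the noise rate and, under a margin, the joint label matrix. For the binary noise rate with unlimited data, the cost is asymptotically a factor $(\ln k)/\pi$.

The results are information-theoretic, and we report no experiments. The constants are not optimized and grow quickly as $\kappa$ decreases. Signed weights can also amplify violations of clusterability, which our guarantees do not cover. The optimal dependence on $\kappa$ and on such violations remains open.

## Proof Sketch for Theorems 1–3

For the upper bounds, the expectation of the product in (3) factorizes even though the labels have different distributions. Its logarithm is bounded by a linear term plus a quadratic term. Informativeness lets the linear term absorb the quadratic one on a suitable contour.

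For the lower bounds, we encode a binary group by a polynomial. Indistinguishable noise models correspond to odd or even polynomials that are controlled on the two tangent discs $|w\pm1|\le1$. The gap between these discs is so narrow that a polynomial of degree $k$ bounded on them stays bounded up to distance about $\pi/\ln k$ from the origin. This scale produces both the logarithm and the constant.

## References

- Bahri, Jiang, Gupta. Deep k-NN for noisy labels. ICML, 2020.
- Bernstein. Sur la meilleure approximation de $|x|$ par des polynômes de degrés donnés. *Acta Math.*, 1914.
- Bernstein. Sur la meilleure approximation de $|x|^p$ par des polynômes de degrés très élevés. *Izv. Akad. Nauk SSSR*, 1938.
- Berthon, Han, Niu, Liu, Sugiyama. Confidence scores make instance-dependent label-noise learning possible. ICML, 2021.
- Cai, Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*, 2011.
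- De, O'Donnell, Servedio. Sharp bounds for population recovery. Preprint, 2017.
- de Juan, Mazuelas, Zhu, Scott. Estimation of the label-noise transition matrix with performance guarantees via selective classification. arXiv:2609.39829, 2026.
- *Estimating majority-vote accuracy and other threshold metrics from few answers: minimax rates.* arXiv:2612.48663.
- Lepski, Nemirovski, Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Relat. Fields*, 1999.
- Liu, Cheng, Zhang. Identifiability of label noise transition matrix. ICML, 2023.
- Natarajan, Dhillon, Ravikumar, Tewari. Learning with noisy labels. NeurIPS, 2013.
- Nguyen, Do, Carneiro. Towards the identifiability in noisy label learning. arXiv:2301.01405, 2023.
- Patrini, Rozza, Menon, Nock, Qu. Making deep neural networks robust to label noise. CVPR, 2017.
- Polyanskiy, Suresh, Wu. Sample complexity of population recovery. COLT, 2017.
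- Tian, Kong, Valiant. Learning populations of parameters. NeurIPS, 2017.
- Vandermeulen, Scott. An operator theoretic approach to nonparametric mixture models. *Ann. Statist.*, 2019.
- Varga, Carpenter. On the Bernstein conjecture in approximation theory. *Constr. Approx.*, 1985.
- Vinayak, Kong, Valiant, Kakade. Maximum likelihood estimation for learning populations of parameters. ICML, 2019.
- Wei, Zhu, Cheng, Liu, Niu, Liu. Learning with noisy labels revisited. ICLR, 2022.
- Xia et al. Part-dependent label noise. NeurIPS, 2020.
- Zhu, Dong, Liu. Detecting corrupted labels without training a model to predict. ICML, 2022.
- Zhu, Song, Liu. Clusterability as an alternative to anchor points when learning with noisy labels. ICML, 2021.

# Appendix

Appendix A proves Lemma 1, the upper bounds and Corollary 1. Appendix B proves the lower bounds. Appendix C completes the proof of Theorem 3.

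## A. Upper Bounds

### A.1 Proof for Lemma 1

In Steps I and II, the distributions $q_j$ are arbitrary. For $\alpha=(l,l')$, put
$$\xi_{j\alpha}:=q_j(l)-q_j(l'),\qquad X_\alpha:=\sum_j\xi_{j\alpha},\qquad A_\alpha:=\sum_j\xi_{j\alpha}^2\le m .$$
By independence, $\mathbb EW$ is given by (3) with the product replaced by $P(w):=\prod_j(1+\sum_\alpha w_\alpha\xi_{j\alpha})$.

**Step I: Expand around the expected tournament.** Let $\sigma^*_\alpha$ be the sign of $X_\alpha$, chosen arbitrarily if $X_\alpha=0$. Put $J_\alpha:=I^{-\sigma^*_\alpha}$. For a set $S$ of pairs, let $J_S$ apply $J_\alpha$ to $w_\alpha$ for $\alpha\in S$ and set the other variables to zero. By (2), $I^{\sigma^*_\alpha}$ is evaluation at zero minus $J_\alpha$. Hence
$$\mathbb EW[l]=\sum_Sc_{S,l}\,J_S[P],\qquad c_{S,l}:=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\operatorname{top}(\sigma^{S'})[l],\tag{6}$$
where $\sigma^{S'}$ is $\sigma^*$ with the pairs in $S'$ reversed. Note that $|c_{S,l}|\le2^M$.

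**Step II: Move the contours.** Let $\Gamma$ be the contour
$$w=\tau+(\rho-|\theta|)_++\mathrm i\theta,\qquad\theta\in\mathbb R .$$
The line defining $I^+$ can be deformed to $\Gamma$ without crossing the pole. Likewise, the line defining $I^-$ can be deformed to $-\Gamma$. On the contour for $J_\alpha$ we have $X_\alpha\operatorname{Re}w_\alpha=-|X_\alpha||\operatorname{Re}w_\alpha|$. The inequality $\ln|1+z|\le\operatorname{Re}z+|z|^2/2$ and Cauchy–Schwarz give, on the contours for $J_S$,
$$\ln|P(w)|\le\sum_{\alpha\in S}\Big(-|X_\alpha||\operatorname{Re}w_\alpha|+\frac M2|w_\alpha|^2A_\alpha\Big).$$

Condition (1) gives $\tau\le\rho$, $e^{\rho/\tau}\ge m$ and $M\rho^2\le1/100$. We obtain four bounds on $\pm\Gamma$.

- For $|\theta|\le\rho$, we have $|\cos(w/\tau)|\le e^{\rho/\tau}$, so $|\varphi(w)|\le e^2$.
- For $|\theta|>\rho$, we have $\operatorname{Re}\cos(w/\tau)=\cos(1)\cosh(\theta/\tau)$, so $|\varphi(w)|\le\exp(1-\frac14e^{(|\theta|-\rho)/\tau})$.
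- For $|\theta|\le2\rho$, we have $|w|^2\le5\rho^2$.
- For $|\theta|=v\rho$ with $v>2$, we have $\frac M2|w|^2A_\alpha\le mv^2/100\le\frac18e^{(|\theta|-\rho)/\tau}$. This uses $e^{(v-1)\rho/\tau}\ge me^{v-2}\ge mv^2/4$.

Define $\omega(\theta):=e^2$ for $|\theta|\le\rho$, and $\omega(\theta):=\exp(1-\frac18e^{(|\theta|-\rho)/\tau})$ otherwise. Then
$$|J_S[P]|\le\exp\Big(\frac52M\rho^2\sum_{\alpha\in S}A_\alpha\Big)\prod_{\alpha\in S}\int_\Gamma\omega(\theta)\,e^{-|X_\alpha|\operatorname{Re}w}\,\frac{|dw|}{|w|}.\tag{7}$$
On $\Gamma$ we have $|w|\ge\rho/\sqrt2$. Also, $\int_{|\theta|>\rho}\omega\,d\theta\le C\tau$. So for every $X\ge0$,
$$\int_\Gamma\omega(\theta)\,e^{-X\operatorname{Re}w/2}\,\frac{|dw|}{|w|}\le\frac C\rho\Big(\int_0^\rho e^{-tX/2}dt+\tau e^{-\tau X/2}\Big)\le\frac C{1+\rho X}.\tag{8}$$
Take the $q_j$ to be point masses and use $A_\alpha\le m$. Equations (6)–(8) then give $\|W\|_1\le Ce^{C\rho^2m}$.

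**Step III: Find the terms that survive.** Now suppose that $y\in\mathcal L$ maximizes every $q_j$. For $\alpha=(l,l')$,
$$X_\alpha=\Delta_{l'}-\Delta_l,\qquad A_\alpha\le\sum_j|\xi_{j\alpha}|\le\Delta_l+\Delta_{l'}.\tag{9}$$
Put $U:=\sum_{\alpha\in S}|X_\alpha|$. We claim that if $c_{S,l}\ne0$, then $\Delta_v\le U$ for $v=l$ and for every class $v$ occurring in a pair of $S$.

Suppose that $\Delta_v>U$. Each pair in $S$ spans an interval between two $\Delta$-values, and these intervals have total length $U$. Choose $t\in(0,\Delta_v)$ outside all of them and different from every $\Delta$-value.

The set $\mathcal B:=\{l'\in\mathcal L:\Delta_{l'}<t\}$ contains $y$ but not $v$, and no pair of $S$ joins it to its complement. In every $\sigma^{S'}$, the members of $\mathcal B$ therefore beat all other classes. The top cycle lies in $\mathcal B$ and depends only on pairs inside $\mathcal B$.

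If $v=l$, every term of $c_{S,l}$ is zero. If $v$ occurs in $\alpha\in S$, reversing $\alpha$ never changes the top cycle, so the terms cancel in pairs. This proves the claim.

**Wrapping-up.** If $c_{S,l}\ne0$, the claim and (9) give $A_\alpha\le2U$ for $\alpha\in S$. The prefactor in (7) is then at most
$$e^{5M^2\rho^2U}=\prod_{\alpha\in S}e^{\tau|X_\alpha|/2}.$$
Since $\operatorname{Re}w\ge\tau$ on $\Gamma$, (8) yields
$$|J_S[P]|\le\prod_{\alpha\in S}\frac C{1+\rho|X_\alpha|}\le\frac{C^M}{1+\rho U}\le\frac{C^M}{1+\rho\Delta_l}.$$
Summing (6) proves the lemma. ∎

### A.2 Proof for the Upper Bound in Theorem 1 and for Corollary 1

**Step I: The shortlist.** Suppose that a shortlist built from $m$ labels misses the true class $y$. Then $L=\lceil2/\kappa\rceil$, and $y$ occurs at most $m/(L+1)\le\kappa m/2$ times. By Assumption 2 and Chernoff's bound,
$$\mathbb P(y\notin\mathcal L)\le e^{-\kappa m/8}.\tag{10}$$

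**Step II: One block.** Let $r\ge1$. For small $c_1$,
$$m\ge\frac k{4r}\ge\frac{\ln(1/\gamma)}{4c_1\gamma}.$$
As $c_1\to0$, both $m$ and $\gamma m/\ln(m+3)$ tend to infinity, uniformly in $\gamma\le\frac12$. For any fixed $C_1$, a small $c_1$ therefore ensures (1) and makes $\rho$ as small as we wish.

Condition on a shortlist containing $y$. For $l\ne y$ we have $\rho\Delta_l\ge C_1$. Since the entries of $W_b$ sum to one, Lemma 1 bounds its conditional $\ell_1$ bias by $2LC/C_1$. Fix $C_1$ so that this is at most $\frac1{20}$.

Shortlists missing $y$ contribute at most $e^{-\kappa m/8}(1+Ce^{C\rho^2m})$, which is at most $\frac1{20}$ for small $c_1$. Hence $\|\mathbb EW_b-\mathbf e_y\|_1\le\frac1{10}$.

**Step III: Combine the blocks.** The blocks are independent, and the entries of $V_n$ sum to one. A wrong plurality in (4) requires at least $r/2$ wrong entries. Thus
$$\|\mathbb EV_n-\mathbf e_{y_n}\|_1\le2\sum_{j\ge r/2}\binom rj(0.1)^j(1.1)^{r-j}\le2(2/3)^r\le Ce^{-c\Lambda}.\tag{11}$$
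Also $\|V_n\|_1\le\prod_b\|W_b\|_1$. For small $c_1$, the definition of $\Lambda$ gives
$$\ln\|V_n\|_1\le Cr(1+\rho^2m)\le Cr+\frac{4CC_1^2r^2}{\gamma^2k}\le\frac{\ln N}{12}.\tag{12}$$
The final bounds in (11) and (12) hold trivially when $r=0$.

**Wrapping-up.** The vector $V_n$ is independent of $\tilde y_n$, so (11) bounds the bias of $\hat Q$. By (12), a group of size $g$ contributes to $\hat Q$ a matrix of norm at most $gN^{-11/12}$. The squares of these bounds sum to at most
$$(2k+1)N^{-5/6}\le3N^{-1/2}.$$
Groups are independent, so $\mathbb E\|\hat Q-\mathbb E\hat Q\|_F\le2N^{-1/4}\le2e^{-\Lambda/4}$. This proves the upper bound.

The same bounds on the bias and on the group contributions hold for the average corrected loss of each $f\in\mathcal F$. Hoeffding's inequality and a union bound give Corollary 1. ∎

### A.3 Proof for the Upper Bound in Theorem 2

Each $W_n$ uses at most $k$ labels in (3), and at least $k/2$ labels for its shortlist. For small $c_1$, condition (1) holds and $\|W_n\|_1\le Ce^{C\rho^2k}\le CN^{1/12}$.

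Fix a half $H$ of a group of class $y$, and condition on a shortlist containing $y$. Put $\delta_n(l):=q_n(y)-q_n(l)$ and $\Delta_l^H:=\sum_{n\in H}\delta_n(l)$. Since $W_n$ sums to one and does not use $\tilde y_n$,
$$\mathbb EW_n[\tilde y_n]-q_n(y)=-\sum_{l\in\mathcal L}\delta_n(l)\,\mathbb EW_n[l].$$
By Lemma 1 and $\rho\le\frac12$, the total absolute bias over $H$ is at most
$$\sum_{l\in\mathcal L}\sum_{n\in H}\frac{C\,\delta_n(l)}{1+\rho(\Delta^H_l-1)}\le\frac C\rho .$$

There are at most $2N/k$ halves. By (10), missed shortlists add at most $Ce^{C\rho^2k-\kappa k/16}\le C/k$ to the bias per instance. The bias of $\hat\eta$ is therefore at most $C/(\rho k)$, which has the stated order. As in A.2, the standard deviation is at most $CN^{-1/4}\le C/\sqrt{k\ln N}$. ∎

## B. Lower Bounds

We use only two classes, written $\pm1$, and put $s:=k+1$. For $u\in[-1,1]^s$, let $\mathsf P_u$ be the law of $s$ independent signs with means $u_j$. A group of class $Y$ with label law $\mathsf P_{Yu}$ satisfies both assumptions whenever $u\in[\gamma,1]^s$. Its noise rate is $(1-\bar u)/2$, where $\bar u$ is the mean of the coordinates.

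For a signed measure $\mu$ on $[\gamma,1]^s$, let $\|\mu\|$ be its total variation norm, and put
$$\mathsf P_\mu^\pm:=\int\mathsf P_{\pm u}\,d\mu(u).$$

### B.1 From Signed Measures to Datasets

**Lemma 2.** *Let $\|\mu\|=1$ and $N\ge k^3$.*

*(i) If $\int d\mu=0$ and $\|\mathsf P^+_\mu+\mathsf P^-_\mu\|_1\le N^{-2}$, then $R_\eta\ge\frac12|\int\bar u\,d\mu|-CN^{-1/3}$.*

*(ii) If $\|\mathsf P^+_\mu-\mathsf P^-_\mu\|_1\le N^{-2}$, then $R_Q\ge\frac13|\int d\mu|-CN^{-1/3}$.*

*Proof.* Place the representations in $\lfloor N/s\rfloor-1$ tight and widely separated clusters of size $s$. Put the remaining points in one further cluster, with a fixed class and no noise. Any assignment of classes to clusters satisfies Definition 1. We define two priors, each of which draws $(Y,u)$ independently for the clusters of the first kind.

For (i), let $Y$ be uniform. Draw $u$ independently from $2\mu_+$ under one prior and from $2\mu_-$ under the other, where $\mu=\mu_+-\mu_-$ is the Jordan decomposition. The label laws of a cluster differ by $\mathsf P^+_\mu+\mathsf P^-_\mu$. Its mean noise rates differ by $|\int\bar u\,d\mu|$.

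For (ii), draw $u\sim|\mu|$. Let $Y$ be the sign of $\mu$ at $u$ under one prior, and the opposite sign under the other. The label laws differ by $\mathsf P^+_\mu-\mathsf P^-_\mu$. The probabilities of $Y=1$ differ by $|\int d\mu|$.

In both cases, the two laws of the entire sample are within total variation $1/N$. The target, $\eta$ or $p_1$, lies within $C\sqrt{s/N}\le CN^{-1/3}$ of its single-cluster mean in expectation.

For two laws at total variation distance $d$ and numbers $a_0,a_1$, every estimator satisfies
$$\mathbb E_0|\hat a-a_0|+\mathbb E_1|\hat a-a_1|\ge(1-d)|a_0-a_1|.$$
This proves (i). For (ii), note also that $p_1$ is the sum of two entries of $Q$, so $\hat Q$ estimates it within $\sqrt2\|\hat Q-Q\|_F$. ∎

For a permutation-invariant $\mu$, define
$$G_\mu(w):=\int\prod_{j=1}^s(1+u_jw)\,d\mu(u).$$
Each Fourier–Walsh coefficient of $\mathsf P^\pm_\mu$ of order $j$ equals $(\pm1)^j\binom sj^{-1}$ times the coefficient of $w^j$ in $G_\mu$. Consequently,
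$$G_\mu\text{ odd}\ \Rightarrow\ \mathsf P^+_\mu+\mathsf P^-_\mu=0,\qquad G_\mu\text{ even}\ \Rightarrow\ \mathsf P^+_\mu=\mathsf P^-_\mu .\tag{13}$$
Moreover, $G_\mu(0)=\int d\mu$ and $G_\mu'(0)=s\int\bar u\,d\mu$.

Every real polynomial $\sum_{i=0}^sa_i(1+w)^i(1+\gamma w)^{s-i}$ equals $G_\mu$ for some $\mu$ with $\|\mu\|=\sum|a_i|$. To see this, spread mass $a_i$ uniformly over the vectors in $\{\gamma,1\}^s$ with $i$ ones. Taking $\gamma=0$ and a maximizer in the definition of $B_s$, Lemma 2(i) gives
$$R_\eta\ge\frac{B_s}{2s}-CN^{-1/3}.\tag{14}$$

### B.2 Polynomials on Two Tangent Discs

Extend the norm $\|\cdot\|$ of Section 4.2 to absolutely convergent power series in $1+w$. This norm is submultiplicative. It satisfies $\|w\|=2$, and $\|e^{tw}\|=1$ for $t\ge0$.

**Lemma 3.** *Fix $\varepsilon\in(0,1)$ and a real measure $\nu$ on $[0,\infty)$ with $\int(1+t)\,d|\nu|<\infty$. Suppose that $\int\cos(\theta t)\,d\nu=0$ for $|\theta|<1$. Put*
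$$\rho:=\frac\pi{(1-\varepsilon)\ln m},\qquad f(w):=\int e^{tw/\rho}\,d\nu(t)\quad(\operatorname{Re}w\le0).$$
*For all large $m$, there is a real odd polynomial $G$ of degree at most $m$ with*
$$\|f-G\|+|f'(0)-G'(0)|\le e^{-m^\varepsilon}.$$
*The same statement holds with $\sin$ in place of $\cos$ and "even" in place of "odd".*

*Proof.* **Step I: Continue $f$.** The hypothesis says that $f(\mathrm i\theta)=\mp f(-\mathrm i\theta)$ for $|\theta|<\rho$, with the upper sign in the cosine case. Set $f(w):=\mp f(-w)$ for $\operatorname{Re}w>0$. By Morera's theorem, $f$ is holomorphic off the two rays $\{\mathrm i\theta:|\theta|\ge\rho\}$. It has the required parity, and $|f|\le\|\nu\|$.

**Step II: Map the exterior of the discs.** Let $\mathcal D:=\{|w+1|\le1\}\cup\{|w-1|\le1\}$. The map $w\mapsto1/w$ sends the exterior of $\mathcal D$, including $\infty$, onto the strip $|\operatorname{Re}z|<\frac12$. Hence
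$$\Phi(w):=\cot\frac\pi{2w}$$
maps this exterior conformally onto $|\zeta|>1$ and fixes $\infty$. Let $\Psi$ be its inverse. On the two rays,
$$|\Phi|\ge R:=\coth\frac\pi{2\rho}\ge\exp(2e^{-\pi/\rho})=\exp(2m^{\varepsilon-1}).$$

**Step III: Expand in Faber polynomials.** These polynomials $F_n$, of degree $n$, are defined by
$$\frac{\zeta\Psi'(\zeta)}{\Psi(\zeta)-w}=\sum_{n\ge0}F_n(w)\zeta^{-n}.$$
Apply Cauchy's formula on the curves $|\Phi|=R'$ and let $R'\uparrow R$. This gives $f=\sum_nf_nF_n$ on $\mathcal D$, with $|f_n|\le\|\nu\|R^{-n}$. The map $\Psi$ is odd and commutes with conjugation. The partial sums are therefore real and have the parity of $f$.

For $w\in\mathcal D$, the function $g(z):=1/(\Psi(1/z)-w)$ is univalent in the unit disc, with $g(0)=0$ and $zg'(z)/g(z)=\sum_nF_n(w)z^n$. Koebe's distortion theorem gives
$$|zg'(z)/g(z)|\le\frac{1+|z|}{1-|z|}.$$
Cauchy's estimate at $|z|=n/(n+1)$ then gives $|F_n(w)|\le e(2n+1)$.

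Parseval's identity on $|1+w|=1$ and Cauchy–Schwarz now yield $\|F_n\|\le e(2n+1)\sqrt{n+1}$. Also, $|F_n'|\le n\|F_n\|$ on $|1+w|\le1$. For $G:=\sum_{n\le m}f_nF_n$, the quantity to be bounded is at most
$$C\|\nu\|\sum_{n>m}n^3\exp(-2nm^{\varepsilon-1}).$$
This is at most $e^{-m^\varepsilon}$ for large $m$. ∎

**Lemma 4.** $\liminf_{s\to\infty}B_s/\ln s\ge\beta/\pi$.

*Proof.* Let $\mathcal S_0$ be the space of real Schwartz functions whose Fourier transforms vanish near $[-1,1]$. Put
$$\beta':=\sup\Big\{\int|t|\psi(t)\,dt:\ \psi\in\mathcal S_0,\ \|\psi\|_{L^1}\le1\Big\}.$$
Suppose that $\beta'<\beta$. By Hahn–Banach, there is $v$ with $\|v\|_\infty\le\beta'$ such that $|t|-v$ annihilates $\mathcal S_0$. The Fourier transform of $|t|-v$ is then supported in $[-1,1]$. By the Paley–Wiener–Schwartz theorem, $|t|-v$ agrees almost everywhere with an entire function of type at most one. This contradicts (5), so $\beta'\ge\beta$.

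Choose an admissible $\psi$ with $\int|t|\psi\ge\beta-\varepsilon$. Apply Lemma 3 with $m=s$ and $d\nu=(\psi(t)+\psi(-t))\,dt$ on $[0,\infty)$. Here $\|f\|\le\|\nu\|\le1$ and $f'(0)\ge(\beta-\varepsilon)/\rho$. Thus
$$B_s\ge(1-o(1))(\beta-\varepsilon)(1-\varepsilon)\frac{\ln s}\pi .$$
Let $\varepsilon\to0$. ∎

**Lemma 5.** *For $0<\gamma\le\frac12$, there is $\mu$ on $[\gamma,1]^s$ with $\|\mu\|=1$, $\mathsf P^+_\mu=\mathsf P^-_\mu$ and*
$$\int d\mu\ge c\exp\Big(-\frac{C\gamma k}{\ln(1/\gamma)}\Big).$$

*Proof.* **Step I: An even polynomial.** Take a nonzero smooth odd $2\pi$-periodic function $g(\theta)=\sum_{j\ge1}b_j\sin j\theta$ that vanishes on $[-1,1]$ and is nonnegative on $[0,\pi]$. Since $\int_0^\pi\sin(j\theta)\cot(\theta/2)\,d\theta=\pi$, we have $\sum_jb_j>0$.

First let $\gamma$ be below a small absolute constant $\gamma_0$, and put $m:=\lfloor\ln(1/\gamma)/(2\pi\gamma)\rfloor$. Apply Lemma 3 with $\varepsilon=\frac12$ and $\nu=\sum_jb_j\delta_j$. It gives an even polynomial $G$ with $G(0)\ge c$.

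**Step II: Insert the margin.** Since $m\ge1/\gamma$, we have $\gamma m\le(\ln m)/(2\pi)=1/\rho$. As $\nu$ is supported on $t\ge1$, it follows that $\|fe^{-\gamma mw}\|\le\sum_j|b_j|$. Expanding $\ln(1+\gamma w)$ gives
$$\|e^{\gamma mw}(1+\gamma w)^{-m}\|\le e^{4m\gamma^2}\le2,\qquad\|(1+\gamma w)^{-m}\|\le(1-2\gamma)^{-m}\le m .$$
Hence
$$\|G\,(1+\gamma w)^{-m}\|\le2\sum_j|b_j|+me^{-\sqrt m}\le C .$$

Put $v:=(1+w)/(1+\gamma w)$. The function $G\,(1+\gamma w)^{-m}$ is a polynomial $\sum_{i\le m}a_iv^i$, because
$$\frac{w^j}{(1+\gamma w)^{m}}=\frac{(v-1)^j(1-\gamma v)^{m-j}}{(1-\gamma)^{m}}.$$
The power series of $1+w=(1-\gamma)v/(1-\gamma v)$ in $v$ has nonnegative coefficients summing to one. Substituting it cannot increase the sum of absolute coefficients, so $\sum_i|a_i|\le C$.

Thus $G=\sum_ia_i(1+w)^i(1+\gamma w)^{m-i}$. Divide by $G(0)$ and apply (13) with $m$ in place of $s$. We obtain $\mu_0$ on $[\gamma,1]^m$ with total mass one, $\|\mu_0\|\le C$ and $\mathsf P^+_{\mu_0}=\mathsf P^-_{\mu_0}$.

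For $\gamma\ge\gamma_0$, the same three properties hold with $m=1$ and $\mu_0=(\delta_\gamma-\gamma\delta_1)/(1-\gamma)$.

**Step III: Take products.** Take the product of $\lceil s/m\rceil$ copies of $\mu_0$ and keep its first $s$ coordinates. The result has mass one, has norm at most $C^{\lceil s/m\rceil}$, and satisfies $\mathsf P^+=\mathsf P^-$. In both cases $m\ge c\gamma^{-1}\ln(1/\gamma)$, so normalizing proves the lemma. ∎

### B.3 The Sample-Limited Terms

Put $D:=\lceil2\ln N\rceil$ and $h:=\sqrt{D/(e^3s)}$, and suppose that $h\le1$. We use measures of norm one on the constant vectors $u=(t,\dots,t)$ with $0\le t\le h$. If $\mu$ annihilates the even (respectively odd) powers of $t$ up to degree $D$, Parseval's identity on the cube gives
$$\|\mathsf P^+_\mu\pm\mathsf P^-_\mu\|_1^2\le4\sum_{j>D}\binom sjh^{2j}\le4\sum_{j>D}e^{-2j}\le N^{-4},$$
with the plus (respectively minus) sign. So Lemma 2 applies.

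**Noise rate.** By (5), the function $t$ has uniform distance at least $ch/D$ on $[0,h]$ from the even polynomials of degree at most $D$. Hahn–Banach provides $\mu$ that annihilates them and has $\int t\,d\mu\ge ch/D$. Therefore
$$R_\eta\ge\frac c{\sqrt{k\ln N}}-CN^{-1/3}.\tag{15}$$

**Joint matrix.** Suppose also that $\gamma\le h/2$. Let $\epsilon\le1$ be the uniform distance on $[\gamma,h]$ from the constant $1$ to the odd polynomials of degree at most $D$, and let $g$ attain it.

The function $1-g^2$ is a polynomial of degree at most $D$ in $t^2$. It equals one at zero and is bounded by $3\epsilon$ for $t^2\in[\gamma^2,h^2]$. Chebyshev's extremal inequality gives
$$1\le3\epsilon\Big(\frac{h+\gamma}{h-\gamma}\Big)^D\le3\epsilon\,e^{4\gamma D/h}.$$
Hahn–Banach provides $\mu$ on $[\gamma,h]$ with mass $\epsilon$ that annihilates these odd polynomials. Therefore
$$R_Q\ge c\,e^{-C\gamma\sqrt{k\ln N}}-CN^{-1/3}.\tag{16}$$

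### B.4 Proof for the Lower Bounds in Theorems 1 and 2

Changing one flip probability from $0$ to $\frac14$ moves the sample law by $\frac14$ in total variation, and moves both targets by at least $1/(4N)$. Hence both minimax errors are at least $c/N$.

**Theorem 2.** The polynomial $w/2$ shows that $B_s\ge\frac12$. With Lemma 4, this gives $B_s\ge c\ln s$ for all $s\ge3$.

Combine (14) with (15). If $h>1$, then $1/\sqrt{k\ln N}\le C/k$, and (14) alone suffices. Since $k\le N^{1/3}$, the subtracted term $CN^{-1/3}$ is negligible compared with $1/\sqrt{k\ln N}$ for large $N$. For bounded $N$, use the bound $c/N$. ∎

**Theorem 1.** Lemmas 2(ii) and 5 handle the first term of $\Lambda$. Equation (16) handles the second, and the bound $c/N$ handles the third.

The two cases excluded from (16) are already covered. If $h>1$, the second term of $\Lambda$ is at least a constant times the first. If $\gamma>h/2$, it is at least a constant times the third. In all cases,
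$$R_Q\ge\max\{\epsilon_0-CN^{-1/3},\ c/N\},\qquad\epsilon_0:=ce^{-C\Lambda}.$$
If $\epsilon_0\ge2CN^{-1/3}$, the first entry is at least $\epsilon_0/2$. Otherwise the second entry is at least $c\epsilon_0^3$. Both have the claimed form. ∎

## C. Proof for Theorem 3

**Step I: The limit in $N$.** On odd polynomials of degree at most $s$, the functional $G\mapsto G'(0)$ has norm $B_s$. Extend it, with the same norm, to a functional $\lambda_0$ on all polynomials of degree at most $s$. Then $\lambda(G):=G'(0)-\lambda_0(G)$ vanishes on odd polynomials.

For labels $Z\sim\mathsf P_{Yu}$ with $u\in[0,1]^s$, it follows that
$$\mathbb E\,\lambda\Big(\prod_j(1+Z_jw)\Big)=\lambda\Big(\prod_j(1+u_jw)\Big).$$
The last product has norm one, because $1+u_jw=(1-u_j)+u_j(1+w)$. The expectation is therefore within $B_s$ of $\sum_ju_j$.

Average this statistic over the $s$-subsets of each group, and convert it to an estimate of $(1-\bar u)/2$. Weighting groups by size gives an estimator of $\eta$ with bias at most $B_s/(2s)$. Its variance tends to zero as $N\to\infty$. Together with (14), this proves $\lim_NR_\eta=B_s/(2s)$.

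If neighbors share their noise distribution, then $u=(t,\dots,t)$ on each group. Every polynomial of degree at most $s$ in $Yt$ now has an unbiased estimator, which gives bias at most $E_s/2$. Conversely, Hahn–Banach gives a measure of norm one on $[0,1]$ that annihilates the even powers up to degree $s$ and has $\int t\,d\mu=E_s$. The construction of Lemma 2(i) keeps the noise constant on each cluster and gives the matching lower bound.

By Lemma 4, it remains to prove $\limsup_sB_s/\ln s\le\beta/\pi$.

**Step II: Rescale the extremal polynomials.** Let $G_s=\sum_ia_i(1+w)^i$ attain $B_s$. Put $\rho:=\pi/\ln s$ and $f_s(z):=G_s(\rho z)$, so that $f_s'(0)=\rho B_s$. Pass to a subsequence along which $\rho B_s$ tends to its upper limit.

Since $G_s$ is odd and $\|G_s\|\le1$, we have $|G_s|\le1$ on both discs of $\mathcal D$. The maximum principle gives $|G_s|\le|\Phi|^s$ outside $\mathcal D$.

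Fix $b<1$, and suppose that $|z|\le b$ and $w=\rho z\notin\mathcal D$. Then $|\operatorname{Im}(1/w)|\ge1/(\rho b)-\frac12$, so
$$|\Phi(w)|\le\coth\Big(\frac\pi2|\operatorname{Im}(1/w)|\Big)=1+O(s^{-1/b}).$$
Thus $|f_s|\le1+o(1)$ on $|z|\le b$. On any compact subset of $\operatorname{Re}z<0$, we eventually have $|1+\rho z|\le1$, and hence $|f_s|\le1$.

By Montel's theorem, a further subsequence converges locally uniformly on $\{|z|<1\}\cup\{\operatorname{Re}z<0\}$. Its limit $f$ is odd on the unit disc, and $f'(0)=\limsup_s\rho B_s$.

**Step III: Identify the limit.** The measures $\nu_s:=\sum_ia_i\delta_{\rho i}$ have norm at most one. Along a further subsequence they converge weak-$*$ to a measure $\nu$ on $[0,\infty)$ with $\|\nu\|\le1$.

For real $z<0$, we have $(1+\rho z)^{t/\rho}\to e^{tz}$ uniformly in $t\ge0$. Hence $f(z)=\int e^{tz}\,d\nu(t)$ for these $z$. The identity extends to $\operatorname{Re}z<0$ by analyticity, and to the segment $(-\mathrm i,\mathrm i)$ by continuity. Oddness now gives
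$$\int\cos(\theta t)\,d\nu(t)=0\qquad(|\theta|<1).\tag{17}$$

**Step IV: Apply Bernstein's theorem.** Fix $b\in(0,1)$. By (5), rescaling and symmetrization, there is an even entire function $g$ of type at most $b$ with $\sup_t||t|-g(t)|\le\beta/b^2$. Its Fourier transform is a distribution supported in $[-b,b]$.

Put $g_\epsilon(t):=g(t)e^{-\epsilon|t|}$. Up to normalization, $\hat g_\epsilon$ is the convolution of that distribution with $\epsilon/(\epsilon^2+\theta^2)$. A compactly supported distribution has finite order, so $\hat g_\epsilon(\theta)=O(\epsilon/\theta^2)$ uniformly for $|\theta|\ge1$. Fourier inversion and (17) give
$$\int g_\epsilon\,d\nu=\frac1{2\pi}\int_{|\theta|\ge1}\hat g_\epsilon(\theta)\int\cos(\theta t)\,d\nu(t)\,d\theta=O(\epsilon).$$
Consequently,
$$|f'(-\epsilon)|=\Big|\int te^{-\epsilon t}\,d\nu(t)\Big|\le\frac\beta{b^2}+O(\epsilon).$$

**Wrapping-up.** Let $\epsilon\to0$ and then $b\to1$. This gives $\limsup_s\rho B_s=f'(0)\le\beta$. Together with Lemma 4, we conclude that $B_s=(\beta/\pi+o(1))\ln s$. ∎
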